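\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pe}{\pi^{\eps}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\ee}{\mathsf{e}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Sharp logarithmic blow-up of the derivatives\\ of the Sinkhorn Riemannian metric}
\author{Claude}
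\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finitely many smoothly moving atoms, Mordant and Xu showed that the Sinkhorn Riemannian metric converges to the Wasserstein metric, together with all its derivatives, as the regularization $\eps$ tends to $0$. We study how far this extends when a general compactly supported measure is moved by a smooth finite-dimensional family of diffeomorphisms. We construct a planar density, of class $C^s$ for every $s<2$, along whose rotations and dilations the Sinkhorn metric converges to a flat metric while its Gauss curvature is unbounded above and below. The exponent $2$ cannot be raised: for every compactly supported $C^s$ density with $s>2$, all derivatives converge at a polynomial rate. We also determine the worst possible blow-up. Uniformly over measures on a fixed ball, the derivatives of order $n$ are $O(\log^n(1/\eps))$, and they are $O(\log^nN)$ if there are only $N$ atoms. Both bounds are sharp for every $n$, already in the plane.
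\end{abstract}

\section{Introduction}

Adding an entropy penalty to optimal transport makes it smooth and cheap to compute \cite{cuturi}. For compactly supported probability measures $\mu,\nu$ on $\R^d$ and $\eps>0$, the penalized cost is
\[
\mathrm{OT}_\eps(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int\|x-y\|^2\,d\pi+\eps\,\mathrm{KL}(\pi|\mu\otimes\nu),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. Its debiased form is the Sinkhorn divergence \cite{genevay,feydy}
\[
S_\eps(\mu,\nu):=\mathrm{OT}_\eps(\mu,\nu)-\tfrac12\mathrm{OT}_\eps(\mu,\mu)-\tfrac12\mathrm{OT}_\eps(\nu,\nu),
\]
which tends to the squared Wasserstein distance $W_2(\mu,\nu)^2$ as $\eps\to0$.

Both $W_2^2$ and $S_\eps$ have an infinitesimal version. Let $P_\mu$ be the orthogonal projection of $L^2(\mu;\R^d)$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$. If $\mu_t$ is obtained by moving $\mu$ along a smooth vector field $v$, the Wasserstein metric \cite{otto,ags} and the \emph{Sinkhorn Riemannian metric} \cite{lavenant} are
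\[
g^0_\mu(v,v):=\|P_\mu v\|_{L^2(\mu)}^2,\qquad g^\eps_\mu(v,v):=\lim_{t\to0}\frac{S_\eps(\mu,\mu_t)}{t^2}.
\]
The latter has served as a preconditioner on parametric families of measures \cite{shen}. At fixed $\eps$, the associated geodesics and connections are studied, under various assumptions on the cost, in \cite{lls,navas,saidi}.

It is natural to ask whether the connection and the curvature of $g^\eps$ approximate those of $g^0$. Mordant and Xu \cite[Theorem 4.1]{mx} proved that they do on any smooth family of $N$ distinct atoms with fixed weights. They bound the $n$th derivatives of $g^\eps-g^0$ by $C\eps^{-n-1}e^{-c/\eps}$, where $c$ is the smallest squared distance between atoms and $C$ depends on $N$, the weights and the family. Convergence of all derivatives also holds for nondegenerate Gaussians, by an explicit formula of Brugnerotto, Lavenant and Zhang \cite{blz}. For a compactly supported bounded density with finite Fisher information, Xu \cite[Theorem 3.1]{xu} showed that $g_\mu^\eps(v,v)-g_\mu^0(v,v)=O(\sqrt\eps)$ when $v$ is a smooth gradient. That theorem concerns the metric and not its derivatives.

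In this paper we show that the convergence of derivatives can fail, and we determine how badly and at which regularity. Our setting is the following.

\begin{assumption}\label{as}
Fix a closed ball $\X\subset\R^d$, an open set $U\subset\R^m$ and a smooth map $\Phi\colon U\times\R^d\to\R^d$ such that each $\Phi_p:=\Phi(p,\cdot)$ is a diffeomorphism. For $\mu\in\mathcal P(\X)$, $p\in U$ and $\eps\ge0$, set
\[
\mu_p:=(\Phi_p)_\#\mu,\qquad v_i:=(\partial_{p_i}\Phi_p)\circ\Phi_p^{-1},\qquad g^\eps_{ij}(p):=g^\eps_{\mu_p}(v_i,v_j).
\]
\end{assumption}

Locally in $p$ this contains the setting of \cite{mx}, because a small motion of distinct atoms extends to a family of diffeomorphisms. As in that paper, curvature refers to the metric induced on $U$. We prove three results under Assumption \ref{as}.

\begin{enumerate}[label=(\arabic*)]
\item \emph{The curvature can diverge} (Theorem \ref{thm:density}). There is a planar density, in $C^s$ for all $s<2$ and smooth away from one point, with the following property. On the surface formed by its rotations and dilations, $g^\eps$ converges to the flat metric $g^0$, but the Christoffel symbols are unbounded and the Gauss curvature has $\limsup=+\infty$ and $\liminf=-\infty$. Along subsequences, the $n$th derivatives exceed $\omega(\eps)\log^n(1/\eps)$, where $\omega(\eps)\to0$ can be prescribed arbitrarily.

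\item \emph{The regularity exponent $2$ is optimal} (Theorem \ref{thm:conv}). If $\mu$ has a density in $C^s(\R^d)$ with $s>2$, then all derivatives of $g^\eps$ converge at a polynomial rate, locally uniformly on $U$. Nothing is assumed about the set where the density vanishes. In dimension one the same holds for every measure.

\item \emph{The logarithmic rate is optimal} (Theorems \ref{thm:upper} and \ref{thm:atoms}). On compact subsets of $U$ and for $\eps\le1$, the $n$th derivatives of $g^\eps$ are at most
\[
C\log^n\bigl(2+\min\{N,1/\eps\}\bigr),
\]
where $N\le\infty$ is the cardinality of $\supp\mu$ and $C$ does not depend on $\mu$. Uniform measures on $N$ points of a circle attain this order.
\end{enumerate}
We do not settle the borderline case of $C^2$ densities.

The examples have an electrical interpretation. Up to a small error, $g^\eps_\mu(v,v)$ is the kinetic energy of $v$ minus the power that $v$ dissipates in a network, whose conductances are given by the self-transport plan. A rotation drives a current around any loop in the support. A narrow gap in the loop acts as a switch, which opens when $\eps$ decreases by a relative amount of order $1/\log(1/\eps)$. Since dilating the measure is equivalent to changing $\eps$, the switch produces large derivatives. A $C^s$ density with $s>1$ is too small near a straight gap to carry the current. We therefore spread the gap over a self-similar set of dimension larger than $s$, which fits in the plane when $s<2$.

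Section \ref{sec:prelim} collects the background and some estimates valid for every measure. We prove the logarithmic upper bound in Section \ref{sec:upper} and use it in Section \ref{sec:conv} to obtain convergence for $s>2$. The examples are constructed in Section \ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sinkhorn divergences}

The facts in this subsection can be found in \cite{lavenant}; see also \cite[Section 2]{mx}. Let $\mu$ be a compactly supported probability measure. There is a unique continuous function $f$ such that
\[
k(x,y):=\exp\Bigl(\frac{f(x)+f(y)-\|x-y\|^2}{\eps}\Bigr)
\]
satisfies $\int k(x,y)\,d\mu(y)=1$ for all $x$. The optimal plan for $\mathrm{OT}_\eps(\mu,\mu)$ is $\pe:=k\,\mu\otimes\mu$. With $\beta:=e^{-f/\eps}$ and $\alpha:=\mu/\beta$, this reads
\begin{equation}\label{eq:alpha}
d\pe(x,y)=e^{-\|x-y\|^2/\eps}\,d\alpha(x)\,d\alpha(y),\qquad \beta(x)=\int e^{-\|x-y\|^2/\eps}\,d\alpha(y).
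\end{equation}
The Markov operator $Ku(x):=\int u(y)k(x,y)\,d\mu(y)$ is compact and self-adjoint on $L^2(\mu)$. Its spectrum lies in $[0,1]$, and $1$ is a simple eigenvalue.

For $v\in L^2(\mu;\R^d)$, put $\dot\mu:=-\dive(v\mu)$ and $H[\dot\mu](y):=\langle\dot\mu,k(\cdot,y)\rangle$. The formula
\begin{equation}\label{eq:lavenant}
g^\eps_\mu(v,v)=\frac\eps2\bigl\langle\dot\mu,(I-K^2)^{-1}H[\dot\mu]\bigr\rangle,
\end{equation}
with the inverse taken modulo constants, defines a nonnegative quadratic form. It agrees with the limit in the introduction for smooth $v$. Since it depends on $v$ only through $\dot\mu$, we have
\begin{equation}\label{eq:proj}
g^\eps_\mu(v,v)=g^\eps_\mu(P_\mu v,P_\mu v).
\end{equation}

\subsection{Operators on the self-transport graph}

Following \cite{mx,xu}, we view $\pe$ as a system of edge weights and define
\[
\grad u(x,y):=u(y)-u(x),\qquad \dive_\pi F(x):=\int F(x,y)k(x,y)\,d\mu(y).
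\]
The space $\mathcal S:=\{u(x)+w(y):u,w\in L^2(\mu)\}$ is closed in $L^2(\pe)$, because $k$ is bounded above and below on the support. Let $Q$ be the orthogonal projection onto $\mathcal S^\perp$. It commutes with the exchange of $x$ and $y$. If $F(y,x)=\pm F(x,y)$, the normal equations give
\begin{equation}\label{eq:normal}
F-QF=u(x)\pm u(y),\qquad u=(I\pm K)^{-1}\dive_\pi F,\qquad \|QF\|_2^2=\|F\|_2^2-2\langle\dive_\pi F,u\rangle,
\end{equation}
where $I-K$ is inverted on functions of mean zero.

To a vector field $v$ we associate the symmetric function $F_v^+$, the antisymmetric function $F_v^-$ and the \emph{dissipation} $\En^\eps_\mu(v)$:
\[
F_v^\pm(x,y):=\tfrac12(y-x)\cdot\bigl(v(x)\mp v(y)\bigr),\qquad
\En_\mu^\eps(v):=\frac2\eps\|QF_v^-\|_2^2=\frac2\eps\min_u\int(F_v^--\grad u)^2\,d\pe.
\]

\begin{lemma}\label{lem:decomp}
For $v,w\in L^2(\mu;\R^d)$,
\begin{equation}\label{eq:decomp}
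g^\eps_\mu(v,w)=\int v(x)\cdot w(y)\,d\pe+\frac2\eps\langle QF_v^+,QF_w^+\rangle-\frac2\eps\langle QF_v^-,QF_w^-\rangle.
\end{equation}
\end{lemma}

\begin{proof}
By polarization we may take $w=v$. Set
\[
a(x,y):=\Bigl(y-\int zk(x,z)\,d\mu(z)\Bigr)\cdot v(x),\qquad h(y):=\int a(x,y)k(x,y)\,d\mu(x).
\]
The computation in \cite[Lemma 3.1]{mx} rewrites the right side of \eqref{eq:lavenant} as
\[
\int v(x)\cdot v(y)\,d\pe+\frac2\eps\Bigl(\int a(x,y)a(y,x)\,d\pe+\langle h,K(I-K^2)^{-1}h\rangle\Bigr).
\]
The symmetric and antisymmetric parts $a^\pm$ of $a$ satisfy $a^\pm-F_v^\pm\in\mathcal S$. Since $\dive_\pi a=0$, we also have $\dive_\pi a^\pm=\pm h/2$. By \eqref{eq:normal},
\[
\|QF_v^+\|_2^2-\|QF_v^-\|_2^2=\|a^+\|_2^2-\|a^-\|_2^2+\tfrac12\bigl\langle h,\bigl((I-K)^{-1}-(I+K)^{-1}\bigr)h\bigr\rangle,
\]
and this equals the expression in parentheses above.
\end{proof}

\subsection{Estimates valid for every measure}

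\begin{lemma}[Edges have length of order $\sqrt\eps$]\label{lem:tails}
The following hold with $C=C(d)$.
\begin{enumerate}[label=(\roman*)]
\item If $B$ has diameter at most $\sqrt\eps$, then $\alpha(B)^2\le e\,\mu(B)$.
\item For $\varphi\ge0$, we have $\int\varphi(x)\varphi(y)e^{\|x-y\|^2/(2\eps)}\,d\pe\le C\|\varphi\|_{L^2(\mu)}^2$.
\item Let $(X_l)_{l\geq 0}$ be the stationary Markov chain with transition operator $K$. For $M,q\ge1$,
\[
\Bigl\|\sum_{l<M}\|X_{l+1}-X_l\|^2/\eps\Bigr\|_{q}\le C(M+q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $\mu(B)\ge\pe(B\times B)\ge e^{-1}\alpha(B)^2$. For (ii), tile $\R^d$ by cubes $B$ of diameter $\sqrt\eps$ and set $z_B:=\int_B\varphi\,d\alpha$. The integral is at most
\[
\sum_{B,B'}e^{-\dist(B,B')^2/(2\eps)}z_Bz_{B'}\le C\sum_Bz_B^2\le Ce\langle\varphi,K\varphi\rangle\le Ce\|\varphi\|_2^2.
\]
Thus the self-adjoint operator $\widetilde K$ with kernel $e^{\|x-y\|^2/(2\eps)}k(x,y)$ has norm at most $C$. The sum $Z$ in (iii) then satisfies $\E e^{Z/2}=\langle1,\widetilde K^M1\rangle\le C^M$, which implies (iii).
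\end{proof}

\begin{corollary}\label{cor:basic}
With constants depending only on $d$ and $q$:
\begin{enumerate}[label=(\alph*)]
\item $g^\eps_\mu(w,w)\le C\|w\|^2_{L^q(\mu)}$ for every $q>2$;
\item $\bigl|g^\eps_\mu(\nabla\varphi,w)-\int\nabla\varphi\cdot w\,d\mu\bigr|\le C\sqrt\eps\,\|\nabla^2\varphi\|_\infty\|w\|_\infty$ for $\varphi\in C^2(\R^d)$;
\item $\bigl|g^\eps_\mu(v,v)-\|v\|^2_{L^2(\mu)}+\En_\mu^\eps(v)\bigr|\le C\eps\,\mathrm{Lip}(v|_{\supp\mu})^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use \eqref{eq:decomp} and Lemma \ref{lem:tails}(iii) with $M=1$. H\"older's inequality gives $\|F_w^\pm\|_2\le C\sqrt\eps\|w\|_q$, hence (a).

Both $F^+_{\nabla\varphi}$ and $F^-_{\nabla\varphi}-\grad\varphi$ are bounded by $\|\nabla^2\varphi\|_\infty\|x-y\|^2$, so $\|QF^\pm_{\nabla\varphi}\|_2\le C\eps\|\nabla^2\varphi\|_\infty$. Replacing $\nabla\varphi(x)$ by $\nabla\varphi(y)$ in the first term of \eqref{eq:decomp} costs at most $C\sqrt\eps\|\nabla^2\varphi\|_\infty\|w\|_\infty$. This gives (b).

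For (c), use $|F_v^+|\le\mathrm{Lip}(v)\|x-y\|^2$ and $\int v(x)\cdot v(y)\,d\pe=\|v\|_2^2-\frac12\int\|v(x)-v(y)\|^2d\pe$.
\end{proof}

For $w=\nabla\varphi$ and a bounded density with finite Fisher information, an estimate of the form (b) is due to Xu \cite{xu}.

\subsection{Notation and conventions}

For non-integer $s$, $C^s$ is the usual H\"older space on all of $\R^d$, so a $C^s$ density is also regular across the boundary of its support. The positive constants $c,C$ may change from line to line.

It is convenient to allow measures whose mass is not $1$. When $\mu$ is multiplied by $a>0$, we multiply $\pe$, $g^\eps_\mu$, $g^0_\mu$ and $\En_\mu^\eps$ by $a$, and $\alpha,\beta$ by $\sqrt a$. Then \eqref{eq:alpha} and Lemma \ref{lem:tails}(i),(ii) remain valid for any mass, and Corollary \ref{cor:basic} remains valid for mass at most $1$.

\section{A logarithmic bound on the derivatives}\label{sec:upper}

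\begin{theorem}\label{thm:upper}
Under Assumption \ref{as}, let $U'\subset U$ be compact and $n\ge0$. There is $C=C(n,\Phi,\X,U')$ such that for all $\mu\in\mathcal P(\X)$, $\eps\in(0,1]$ and $p\in U'$,
\[
\Bigl|\frac{\partial^ng^\eps_{ij}}{\partial p_{i_1}\cdots\partial p_{i_n}}(p)\Bigr|\le CL^n,\qquad L:=\log\bigl(2+\min\{N,1/\eps\}\bigr),
\]
where $N\le\infty$ is the cardinality of $\supp\mu$.
\end{theorem}

The proof has two parts. We first show that the $n$th derivative of the plan, relative to the plan itself, has $L^q$ norm $O(q^n)$. We then show that $Q$ is bounded on $L^q$ for $2\le q\le2+1/L$. H\"older's inequality will charge one factor $L$ for each derivative.

By polarization it suffices to differentiate along a line $t\mapsto p+te$ at $t=0$, where $p\in U'$ and $\|e\|=1$. Write $\Phi_t$ for $\Phi_{p+te}$, and pull the self-transport plan back to $\X^2$:
\[
d\pi_t=\exp\bigl(\ff_t(x)+\ff_t(y)-c_t(x,y)\bigr)\,d\mu(x)\,d\mu(y),\qquad c_t(x,y):=\|\Phi_t(x)-\Phi_t(y)\|^2/\eps.
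\]
The map $t\mapsto\ff_t\in C(\X)$ is smooth by the implicit function theorem. Indeed, the linearization of the marginal constraint is $I+K$, an injective compact perturbation of the identity.

In this section $K$ and $Q$ refer to $\pi_0$, and a superscript $(n)$ denotes the $n$th derivative at $t=0$. No constant depends on $\mu$ or $\eps$. The maps $\Phi_p$ with $p\in U'$ are uniformly bi-Lipschitz on $\X$, so
\begin{equation}\label{eq:cn}
|c^{(n)}|\le C_n\|x-y\|^2/\eps\le C_n'c_0.
\end{equation}

\subsection{Derivatives of the self-transport plan}

The following is a counterpart of \cite[Proposition 4.1]{mx} with no negative powers of $\eps$.

\begin{proposition}\label{prop:psi}
Write $\pi^{(n)}=\psi_n\pi_0$. Then $\|\psi_n\|_{L^q(\pi_0)}\le C_nq^n$ for all $q\ge2$.
\end{proposition}

\begin{lemma}\label{lem:resolvent}
For $q\ge2$ and $M=\lceil q\rceil$, we have $\|(I+K)^{-1}u\|_q\le2\,\bigl\|\sum_{j<M}K^j|u|\bigr\|_q$.
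\end{lemma}

\begin{proof}
The operator $\Lambda:=(I-K)/2$ has norm at most $1/2$ on $L^2$ and at most $1$ on $L^\infty$. By the Riesz--Thorin theorem, $\|\Lambda^M\|_{q\to q}\le2^{-2M/q}\le1/4$. The claim follows from
\[
(I+K)^{-1}=\tfrac12(I-\Lambda^M)^{-1}\sum_{l<M}\Lambda^l,\qquad
\Bigl|\sum_{l<M}\Lambda^lu\Bigr|\le\sum_{j\le l<M}2^{-l}\binom ljK^j|u|\le2\sum_{j<M}K^j|u|.\qedhere
\]
\end{proof}

Applying the triangle inequality to this sum would lose a factor $q$ at each differentiation. To get the sharp power, we estimate sums along the Markov chain as a whole.

\begin{proof}[Proof of Proposition \ref{prop:psi}]
Let $(X_l)$ be the stationary chain. For $2\le r\le q$, define the norm
\[
\|Y\|_{q,r}:=\bigl\|\E[\,|Y|^r\mid X_0]^{1/r}\bigr\|_q.
\]
It satisfies $\|Y\|_{q,r}\le\|Y\|_q$ and $\|Y_1\cdots Y_b\|_{q,r}\le\prod_i\|Y_i\|_{bq,br}$. Put
\[
\sigma_{n,M}:=\Bigl(\sum_{l<M}\psi_n(X_l,X_{l+1})^2\Bigr)^{1/2}.
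\]
We prove the proposition by induction on $n\ge1$, together with the bound
\begin{equation}\label{eq:square}
\|\sigma_{n,M}\|_{q,r}\le C_{n,r}(M+q)^n\qquad(M\ge1,\ 2\le r\le q).
\end{equation}

Differentiating the logarithm of the density of $\pi_t$ gives
\begin{equation}\label{eq:faa}
\psi_n(x,y)=\ff^{(n)}(x)+\ff^{(n)}(y)+B_n(x,y).
\end{equation}
Here $B_n$ is $-c^{(n)}$ plus a fixed linear combination of products $\psi_{j_1}\cdots\psi_{j_b}$ with $b\ge2$, $j_i\ge1$ and $\sum j_i=n$. There are no such products for $n=1$.

Let $Z_M:=\sum_{l<M}|B_n(X_l,X_{l+1})|$. Since $b\ge2$, the sum of $|\psi_{j_1}\cdots\psi_{j_b}|$ along the chain is at most $\sigma_{j_1,M}\cdots\sigma_{j_b,M}$. The induction hypothesis, \eqref{eq:cn} and Lemma \ref{lem:tails}(iii) therefore give
\[
\|Z_M\|_{q,r}\le C_{n,r}(M+q)^n,\qquad \|B_n\|_q\le C_nq^n.
\]

The marginals of $\pi_t$ do not depend on $t$, so $\dive_\pi\psi_n=0$. Equivalently, $(I+K)\ff^{(n)}=-\dive_\pi B_n$. As $\sum_{j<M}K^j|\dive_\pi B_n|(X_0)\le\E[Z_M\mid X_0]$, Lemma \ref{lem:resolvent} yields
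\[
\|\ff^{(n)}\|_q\le2\|Z_{\lceil q\rceil}\|_{q,2}\le C_nq^n.
\]
By \eqref{eq:faa}, $\|\psi_n\|_q\le C_nq^n$.

It remains to prove \eqref{eq:square}. Because $\dive_\pi\psi_n=0$, the alternating sum
\[
Y_M:=\sum_{l<M}(-1)^l\psi_n(X_l,X_{l+1})
\]
is a martingale, and its square function is $\sigma_{n,M}$. The terms $\ff^{(n)}$ telescope in this sum, so $|Y_M|\le|\ff^{(n)}(X_0)|+|\ff^{(n)}(X_M)|+Z_M$. Burkholder's inequality \cite{burkholder} bounds the $L^r$ norm of the square function of a martingale by $C_r$ times the $L^r$ norm of its final value. Applied conditionally on $X_0$, it gives
\[
\|\sigma_{n,M}\|_{q,r}\le C_r\bigl(2\|\ff^{(n)}\|_q+\|Z_M\|_{q,r}\bigr)\le C_{n,r}(M+q)^n.\qedhere
\]
\end{proof}

\subsection{Bounding the projection $Q$}

In finite dimensions, weighted projections admit bounds that are independent of the weights \cite{stewart}. We prove a bound of this kind for $Q$ on $L^\infty$ and then interpolate. The use of exponents slightly above $2$ goes back to Meyers \cite{meyers}; for interpolation applied to electrical flows, see \cite{florescu}.

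\begin{proposition}\label{prop:Q}
For $2\le q\le2+1/L$, the norm of $Q$ on $L^q(\pi_0)$ is at most $C$.
\end{proposition}

\begin{proof}
On symmetric functions this follows from \eqref{eq:normal} and Lemma \ref{lem:resolvent}. We turn to antisymmetric functions.

Tile $\R^d$ by cubes of side $\eps$ and keep those of positive $\mu$-mass. Their number is $\mathcal N\le\min\{N,C\eps^{-d}\}$. On a product of two such cubes, intersected with $\X^2$, the function $c_0$ oscillates by at most $C$. Hence
\[
\bar\pi\le\pi_0\le C_0\bar\pi,\qquad\bar\pi:=\sum_{B,B'}w_{BB'}\,\alpha_B\otimes\alpha_{B'},
\]
where $w_{BB'}>0$ and $\alpha_B$ is the normalized restriction of $e^{\ff_0}\mu$ to $B$.

Let $F$ be real and antisymmetric with $|F|\le1$, and write $QF=F-\grad u$. For $\tau\in\R$, let $\Sigma$ be the set of pairs $(x,y)$ for which exactly one of $u(x),u(y)$ exceeds $\tau$. Since $QF$ is orthogonal to $\grad\ind_{\{u>\tau\}}$,
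\begin{equation}\label{eq:cut}
\int_\Sigma|\grad u|\,d\pi_0\le\pi_0(\Sigma).
\end{equation}

Let $m_B$ be a median of $u$ under $\alpha_B$. Suppose that $|\tau-m_B|\ge8C_0$ for every $B$, and set $\Sigma':=\Sigma\cap\{|\grad u|\ge8C_0\}$. We claim that
\[
(\alpha_B\otimes\alpha_{B'})(\Sigma')\ge\tfrac14(\alpha_B\otimes\alpha_{B'})(\Sigma)\quad\text{for all }B,B'.
\]
If $m_B$ and $m_{B'}$ lie on opposite sides of $\tau$, the left side is at least $1/4$. If both lie below $\tau$, then $\Sigma'$ contains the disjoint sets $\{u(x)>\tau,\ u(y)\le m_{B'}\}$ and $\{u(y)>\tau,\ u(x)\le m_B\}$. Their total measure is at least $\frac12(\alpha_B(u>\tau)+\alpha_{B'}(u>\tau))$, which is at least half the measure of $\Sigma$. The case where both lie above $\tau$ is analogous.

The claim gives $\pi_0(\Sigma')\ge\pi_0(\Sigma)/(4C_0)$. By \eqref{eq:cut}, $2\pi_0(\Sigma)\le\pi_0(\Sigma)$, so $\pi_0(\Sigma)=0$. Since $\pi_0$ is equivalent to $\mu\otimes\mu$, the level $\tau$ is not strictly between the essential infimum and supremum of $u$.

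The interval between these two values is therefore covered by $\mathcal N$ intervals of length $16C_0$, and $\|QF\|_\infty\le C\mathcal N$. Apply the Riesz--Thorin theorem to $Q$ composed with antisymmetrization. Its norm on $L^q$ is at most $(C\mathcal N)^{1-2/q}$, which is bounded because $\log\mathcal N\le CL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We differentiate \eqref{eq:decomp}, pulled back to $\X^2$. Its first term is $\int\partial_{p_i}\Phi_t(x)\cdot\partial_{p_j}\Phi_t(y)\,d\pi_t$, whose derivatives are bounded by Proposition \ref{prop:psi}.

For the other two terms, let
\[
F_t:=\frac1{2\sqrt\eps}\bigl(\Phi_t(y)-\Phi_t(x)\bigr)\cdot\bigl(\partial_{p_i}\Phi_t(x)\mp\partial_{p_i}\Phi_t(y)\bigr).
\]
Each derivative $F^{(l)}$ is bounded by $C\|x-y\|/\sqrt\eps$, so $\|F^{(l)}\|_4\le C$. Let $G_t$ be the orthogonal projection of $F_t$ onto the complement of $\mathcal S$ in $L^2(\pi_t)$. The space $\mathcal S$ does not depend on $t$. With $w_t:=d\pi_t/d\pi_0$, the function $G_t$ is thus determined by
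\[
QG_t=QF_t,\qquad(I-Q)(w_tG_t)=0.
\]
It is smooth in $t$ with values in $L^2(\pi_0)$, since $w_t$ is smooth in $C(\X^2)$ and $w_0=1$. Differentiating these equations gives
\[
G^{(l)}=QF^{(l)}-\sum_{b=1}^l\binom lb(I-Q)\bigl(\psi_bG^{(l-b)}\bigr).
\]

Set $\eta:=1/(6(n+1)L)$ and $1/q_l:=1/2-(n+1-l)\eta$ for $0\le l\le n$. Then $2<q_l\le2+1/L$, and $\|\psi_b\|_{1/\eta}\le CL^b$ by Proposition \ref{prop:psi}. Proposition \ref{prop:Q} and H\"older's inequality give $\|G^{(l)}\|_{q_l}\le CL^l$ by induction on $l$.

Define $\widetilde G_t$ in the same way with $j$ in place of $i$. The $n$th derivative of $\int G_t\widetilde G_t\,d\pi_t$ is a combination of integrals $\int G^{(l)}\widetilde G^{(l')}\psi_b\,d\pi_0$ with $l+l'+b=n$ and $\psi_0=1$. Each is at most $CL^n$ in absolute value, because $1/q_l+1/q_{l'}+\eta\le1$.
\end{proof}

\section{Convergence of the derivatives for $s>2$}\label{sec:conv}

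\begin{theorem}\label{thm:conv}
Under Assumption \ref{as}, suppose that $\mu$ has a density in $C^s(\R^d)$ for some $s>2$, or that $d=1$. Then $g^0_{ij}$ is smooth, and there is $\gamma>0$, depending only on $d$ and $s$, such that
\[
\|g^\eps_{ij}-g^0_{ij}\|_{C^n(U')}=O(\eps^\gamma)\quad\text{as }\eps\to0
\]
for every $n\ge0$ and every closed ball $U'\subset U$. In particular, the Christoffel symbols and the Riemann curvature tensor converge wherever $g^0$ is positive definite.
\end{theorem}

In view of Theorem \ref{thm:upper}, it is enough to obtain a polynomial rate for $n=0$. The difficulty is that $P_\mu v$ need not be a smooth gradient, even when $v$ is smooth: it solves an elliptic equation that degenerates wherever the density vanishes. We approximate it quantitatively instead.

\begin{lemma}\label{lem:approx}
Let $2<s<3$. There are $a>0$ and $q>2$, depending only on $d$ and $s$, with the following property. Let $\mu$ have a compactly supported probability density $\rho\in C^s$, and let $v$ be bounded and Lipschitz. For every $\tau\in(0,1)$ there is $\varphi_\tau\in C_c^\infty(\R^d)$ with
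\[
\|\nabla\varphi_\tau-P_\mu v\|_{L^q(\mu)}\le C\tau^{1/4},\qquad\|\varphi_\tau\|_{C^2}\le C\tau^{-a}.
\]
Here $C$ depends only on $d$, $s$ and upper bounds for $\|\rho\|_{C^s}$, $\operatorname{diam}\supp\rho$, $\|v\|_\infty$ and $\mathrm{Lip}(v)$.
\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$ and put $E_0:=\|v-P_\mu v\|_2^2$. Choose $u_0\in C_c^\infty$ with $\|v-\nabla u_0\|_2^2\le E_0+\tau$. We modify $u_0$ three times.

\medskip\noindent\textbf{Making the potential bounded.}
Consider the cubes $B$ of a grid of mesh $c\tau$ that meet $\{\rho\ge\tau\}$. There are at most $C\tau^{-d}$ of them, and $\max_B\rho\le2\min_B\rho$ if $c$ is small. Let $m_B$ be the average of $u_0$ on $B$. The Poincar\'e inequality gives $\sum_B\int_B|u_0-m_B|^2d\mu\le C\tau^2$. Hence $A:=\bigcup_B[m_B-1,m_B+1]$ satisfies
\[
\mu(u_0\notin A)\le\mu(\rho<\tau)+C\tau^2\le C\tau.
\]
Let $u_1(x)$ be the Lebesgue measure of $A\cap(-\infty,u_0(x)]$. This function is Lipschitz, with $\nabla u_1=\ind_A(u_0)\nabla u_0$ almost everywhere. Therefore
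\[
0\le u_1\le C\tau^{-d},\qquad\|v-\nabla u_1\|_2^2\le E_0+C\tau.
\]

\noindent\textbf{Cutting off the region of low density.}
Let $\sigma:=(s-2)/(2s-2)$. We claim that for $t\in(0,1)$,
\begin{equation}\label{eq:laplace}
\int_{\{\rho\le2t\}}|\Delta\rho|\,dx\le Ct^\sigma,
\end{equation}
where $\Delta$ is the trace of the Hessian. Restrict $\rho$ to a line parallel to a coordinate axis, and cover its support by at most $C/r$ closed intervals of length $r\le1$.

On an interval where $\rho''$ has a zero, $|\rho''|\le Cr^{s-2}$. On any other interval, $\rho''$ has constant sign. There the integral of $|\rho''|$ over $\{\rho\le2t\}$ is at most $|\rho'(x_-)|+|\rho'(x_+)|$, where $x_\pm$ are the extreme points of that set in the interval. This is at most $C\sqrt t$, because a nonnegative function on $\R$ satisfies $|\rho'|^2\le2\|\rho''\|_\infty\rho$. The total along the line is at most $C(r^{s-2}+\sqrt t/r)$. Taking $r=t^{1/(2s-2)}$ and integrating over lines proves \eqref{eq:laplace}.

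For $\chi:=\min\{1,(\rho/t-1)_+\}$, integration by parts now gives
\[
\|\nabla\chi\|_2^2\le2\int\nabla\chi\cdot\nabla\rho\,dx=2\int(1-\chi)\Delta\rho\,dx\le Ct^\sigma.
\]
Choose $t:=\tau^{(2d+2)/\sigma}$ and put $u_2:=\chi u_1$. In the decomposition
\[
w:=v-\nabla u_2=\chi(v-\nabla u_1)+(1-\chi)v-u_1\nabla\chi,
\]
the last two terms have norm at most $C\tau$. Thus $\|w\|_2^2\le E_0+C\tau$.

\medskip\noindent\textbf{Mollifying.}
Let $\varphi_\tau:=u_2*\zeta$, where $\zeta$ is a standard mollifier at scale $t^2$. Then $\|\varphi_\tau\|_{C^2}\le C\tau^{-d}t^{-4}=:C\tau^{-a}$. Since $w=v$ on $\{\rho<t\}$, the Lebesgue integral of $\|w\|^2$ over the unit neighborhood of $\supp\rho$ is at most $C/t$. Jensen's inequality and the bound $|\rho*\zeta-\rho|\le Ct^2$ give $\|w*\zeta\|_2^2\le\|w\|_2^2+Ct$. Also $\|v-v*\zeta\|_\infty\le Ct^2$. By orthogonality,
\[
\|\nabla\varphi_\tau-P_\mu v\|_2^2=\|v-\nabla\varphi_\tau\|_2^2-E_0\le C\tau.
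\]

Finally, interpolating between $L^2$ and $L^\infty$ gives
\[
\|\nabla\varphi_\tau-\nabla\varphi_{\tau/2}\|_q\le C\tau^{1/q-a(1-2/q)}\le C\tau^{1/4}
\]
for $q>2$ close enough to $2$. Summing over the scales $2^{-l}\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
In the first case we may assume $s<3$. The densities of $\mu_p$ for $p\in U'$ are bounded in $C^s$. Let $v=v_i\pm v_j$, cut off outside a large ball. Combining \eqref{eq:proj}, Lemma \ref{lem:approx} and Corollary \ref{cor:basic}(a),(b), we get
\[
|g^\eps_{\mu_p}(v,v)-g^0_{\mu_p}(v,v)|\le C\bigl(\tau^{1/4}+\sqrt\eps\,\tau^{-2a}\bigr).
\]
Taking $\tau$ to be a small power of $\eps$ gives $\|g_{ij}^\eps-g_{ij}^0\|_{C^0(U')}\le C\eps^{2\gamma}$ for some $\gamma>0$. If $d=1$, this follows directly from Corollary \ref{cor:basic}(b), since every smooth field is a gradient.

Now use the interpolation inequality $\|u\|_{C^n}\le C\|u\|_{C^0}^{2/3}\|u\|_{C^{3n}}^{1/3}$ on $U'$. With Theorem \ref{thm:upper} it yields
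\[
\|g_{ij}^\eps-g_{ij}^{\eps/2}\|_{C^n(U')}\le C\eps^{4\gamma/3}\log^n(2+2/\eps)\le C\eps^\gamma.
\]
Summing over the scales $2^{-l}\eps$ shows that the limit $g^0_{ij}$ is of class $C^n$ and gives the stated rate.
\end{proof}

\section{Divergence of the curvature}\label{sec:examples}

In this section $\X\subset\R^2$ is the closed unit disc centered at $(2,0)$, and $U=\R^2$. We use the family
\begin{equation}\label{eq:sim}
\Phi_{(t,\theta)}(x):=e^t(x\cos\theta+x^\perp\sin\theta),\qquad x^\perp:=(-x_2,x_1).
\end{equation}
We will see that for every $\mu\in\mathcal P(\X)$, each $g^\eps$ is a Riemannian metric on $U$ and $g^0$ is a flat Riemannian metric. Let $\kappa^\eps$ be the Gauss curvature of $g^\eps$.

\begin{theorem}[Densities]\label{thm:density}
Let $\omega(\eps)>0$ tend to $0$ as $\eps\to0$. There is a probability density supported in $\X$, of class $C^s$ for every $s<2$ and smooth away from one point, such that the following hold for the family \eqref{eq:sim}.
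\begin{enumerate}[label=(\roman*)]
\item $g^\eps\to g^0$ locally uniformly on $U$.
\item For every $n\ge0$,
\[
\limsup_{\eps\to0}\frac{|\partial_t^n(g^\eps_{22}-g^0_{22})(0)|}{\omega(\eps)\log^n(1/\eps)}=\infty.
\]
\item The curvature diverges in both directions:
\[
\limsup_{\eps\to0}\frac{\kappa^\eps(0)}{\omega(\eps)\log^2(1/\eps)}=+\infty,\qquad
\liminf_{\eps\to0}\frac{\kappa^\eps(0)}{\omega(\eps)\log^2(1/\eps)}=-\infty.
\]
\end{enumerate}
\end{theorem}

The case $n=0$ of (ii) says that there is no common rate of convergence for these densities, in contrast with Theorem \ref{thm:conv}. The case $n=1$ gives the blow-up of the Christoffel symbol $\Gamma_{12}^2=\partial_tg^\eps_{22}/(2g^\eps_{22})$.

\begin{theorem}[Finitely supported measures]\label{thm:atoms}
For each large $N$ there is a uniform measure on $N$ points of $\X$ with the following property. For every $n\ge1$ and $N\ge N_0(n)$, the family \eqref{eq:sim} satisfies
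\[
\sup_\eps|\partial_t^ng^\eps_{22}(0)|\ge c_n\log^nN,\qquad
\sup_\eps\kappa^\eps(0)\ge c\log^2N,\qquad
\inf_\eps\kappa^\eps(0)\le-c\log^2N,
\]
where $\eps$ ranges over $[N^{-2}/2,2N^{-2}]$ and $c,c_n>0$ do not depend on $N$.
\end{theorem}

Section \ref{sec:jump} reduces both theorems to finding an abrupt change in $\eps\mapsto\En^\eps_\mu(x^\perp)$. We produce one with atoms in Section \ref{sec:atoms}, and with a density of bounded $C^s$ norm in Section \ref{sec:switch}. Section \ref{sec:glue} combines infinitely many of these densities.

\subsection{Rotations and dilations}\label{sec:jump}

The velocity fields of \eqref{eq:sim} are $v_1=x$ and $v_2=x^\perp$. We have $F^-_{v_1}\in\mathcal S$ and $F^+_{v_2}=0$, while $\int x\cdot y^\perp d\pe=0$ by symmetry. Hence $g^\eps_{12}=0$ by \eqref{eq:decomp}. The identity $S_\eps((\Phi_p)_\#\mu,(\Phi_p)_\#\nu)=e^{2t}S_{\eps e^{-2t}}(\mu,\nu)$ then gives
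\begin{equation}\label{eq:warped}
g^\eps=e^{2t}\bigl(a(\eps e^{-2t})\,dt^2+b(\eps e^{-2t})\,d\theta^2\bigr),\qquad
a(\eps):=g^\eps_\mu(x,x),\quad b(\eps):=g^\eps_\mu(x^\perp,x^\perp).
\end{equation}
The same formula holds for $\eps=0$, since $x$ is a gradient orthogonal to $x^\perp$.

Corollary \ref{cor:basic}(b) for linear $\varphi$ and the Cauchy--Schwarz inequality give $g^\eps_\mu(w,w)\ge\|\int w\,d\mu\|^2$, and this also holds for $\eps=0$. Since $\X\subset\{x_1\ge1\}$, we conclude with Corollary \ref{cor:basic}(a) that $1\le a,b\le C$ for an absolute constant $C$. Thus all these metrics are Riemannian, and $g^0$ is the flat metric of a cone.

\begin{lemma}\label{lem:jump}
Given $\Delta>0$ and $n\ge1$, there are $c,\ell_0>0$ with the following property. Suppose that $\mu\in\mathcal P(\X)$ and
\[
|b(\eps_1)-b(\eps_2)|\ge\Delta,\qquad|\log(\eps_1/\eps_2)|\le\ell\le\ell_0.
\]
Then each of the inequalities
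\[
|\partial_t^ng_{22}^\eps(0)|\ge c\ell^{-n},\qquad\kappa^\eps(0)\ge c\ell^{-2},\qquad\kappa^\eps(0)\le-c\ell^{-2}
\]
holds for some $\eps\in[\eps_1/2,2\eps_1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:warped}, a shift by $t$ turns $g^{\eps_1}$ into $e^{2t}g^{\eps_1e^{-2t}}$. It therefore suffices to prove each inequality for $g^{\eps_1}$ at some $|t|\le1/4$. On this interval, $E:=g_{11}^{\eps_1}$ and $G:=g^{\eps_1}_{22}$ are bounded above and below by absolute constants.

For small $\ell$, the mean value theorem gives $|t_0|\le\ell/2$ with $|G'(t_0)|\ge\Delta/\ell$. The first inequality follows from the Landau--Kolmogorov inequality on $[-1/4,1/4]$,
\[
\|G'\|_\infty\le C_n\bigl(\|G\|_\infty+\|G\|_\infty^{1-1/n}\|G^{(n)}\|_\infty^{1/n}\bigr).
\]

Next regard $y:=\sqrt G$ as a function of the arc length $z=\int_{t_0}^t\sqrt E$. The curvature is $-y''/y$, and $|y'(0)|\ge c/\ell$. Taylor's formula gives
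\[
y(z)-y(0)=y'(0)z+\tfrac12y''(z_*)z^2
\]
for some $z_*$ between $0$ and $z$. The left side is bounded. Taking $z=\pm C_1\ell$ with $C_1$ large shows that $y''$ takes a value at least $c\ell^{-2}$ and a value at most $-c\ell^{-2}$.
\end{proof}

\subsection{A ring of atoms with a gap}\label{sec:atoms}

\begin{proof}[Proof of Theorem \ref{thm:atoms}]
Let $z=(2,0)$ and $x_k:=z+(\cos\theta_k,\sin\theta_k)$. The angles $0=\theta_1<\dots<\theta_N<2\pi$ are equally spaced, with $\theta_N$ close to $2\pi$ and chosen so that
\[
\|x_N-x_1\|^2=N^{-2}\log N.
\]
Let $\mu$ be uniform on these points, and take $\eps=N^{-2}(1+T/\log N)^{-1}$ with $0\le T\le\log N$.

By \eqref{eq:alpha}, $\pe_{kl}=\alpha_k\alpha_le^{-\|x_k-x_l\|^2/\eps}$. The diagonal entries give $\alpha_k\le N^{-1/2}$. As $\sum_le^{-\|x_k-x_l\|^2/\eps}\le C$, the row sums then give $\alpha_k\ge cN^{-1/2}$. Adding a constant to a vector field does not change its dissipation, so we may replace $x^\perp$ by $v=(x-z)^\perp$. For this field, $F_v^-(x_k,x_l)=\sin(\theta_l-\theta_k)$.

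First let $T=0$. For any $u$, the sum of $F_v^--\grad u$ around the cycle $x_1,\dots,x_N,x_1$ is $2\pi+o(1)$. The edge $(x_N,x_1)$ has weight at least $cN^{-2}$, and the other edges of the cycle have weight at least $c/N$. The reciprocal weights thus sum to at most $CN^2$. By Cauchy--Schwarz, $\En_\mu^\eps(v)\ge c$.

For general $T$, take $u(x_k)=\theta_k$. If $|\theta_k-\theta_l|\le\pi$, then $|F_v^--\grad u|\le C\|x_k-x_l\|^3$. Up to order, the remaining pairs are pairs $(x_{1+i},x_{N-j})$ across the gap, and they satisfy
\[
\|x_{1+i}-x_{N-j}\|^2\ge N^{-2}\bigl(\log N+c(i+j)^2\bigr).
\]
Their total weight is at most $CN^{-2}e^{-T}$, and $F_v^--\grad u$ is bounded on them. Hence $\En^\eps_\mu(v)\le Ce^{-T}+C\eps^2$.

Fix a large $T$. By Corollary \ref{cor:basic}(c), the values of $b$ at these two regularizations differ by at least a positive constant when $N$ is large. Lemma \ref{lem:jump} applies with $\ell=T/\log N$.
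\end{proof}

\subsection{A switch with bounded $C^s$ norm}\label{sec:switch}

The next proposition allows an arbitrary measure $\nu$ away from the switch, so that several switches can be combined later.

\begin{proposition}\label{prop:switch}
Let $1<s<2$. There are $\lambda\in(0,1)$, $T>0$, a disc $B_*$ of radius at least $1$ centered at $0$, and nonnegative functions $\rho_J\in C_c^\infty(B_*)$, defined for large integers $J$ and bounded in $C^s$, with the following property. Set
\[
\eps_J:=(\lambda^J/J)^2,\qquad\eps_J':=\eps_J/(1+T/J).
\]
Let $H\geq 1$, and let $J$ be large enough depending on $s$ and $H$. Let $\nu$ be a compactly supported measure of mass at most $H$ with $\dist(\supp\nu,B_*)\ge1$, and let $\|\xi\|\le H$. Then $\mu:=\rho_J\,dx+\nu$ and $v:=(x^\perp+\xi)\ind_{B_*}$ satisfy
\[
\En_\mu^{\eps_J}(v)-\En_\mu^{\eps_J'}(v)\ge1.
\]
\end{proposition}

The proof occupies the rest of this subsection. It involves a radius $R\ge10$, which is fixed at the end together with $T$. The constants $c,C$ depend only on $s$, and $J$ is large depending on $s,R,T,H$. We write $\delta:=\lambda^J/J$ and consider $\eps\in[\delta^2/2,\delta^2]$.

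\subsubsection{The wires}

Choose an integer $M$ so large that $\lambda:=1/(10M)$ satisfies
\begin{equation}\label{eq:dimension}
M^2\lambda^s>1.
\end{equation}
This is where we use $s<2$. The \emph{cell} $[-1,1]^2$ has two \emph{terminals} $(0,\pm1)$. Its $M^2$ \emph{children} are the squares $z_{ij}+\lambda[-1,1]^2$, where $z_{ij}:=(5i\lambda,5j\lambda)$ and $1\le i,j\le M$. We join them by two interlaced combs:
\begin{itemize}[label={--}]
\item $W_+$ consists of $\{0\}\times[7\lambda,1]$, the segments $[0,\frac12]\times\{(5j+2)\lambda\}$, and the segments $z_{ij}+\{0\}\times[\lambda,2\lambda]$.
\item $W_-$ consists of the polygonal path through $(0,-1)$, $(0,0)$, $(\frac34,0)$, $(\frac34,\frac12)$, the segments $[5\lambda,\frac34]\times\{(5j-2)\lambda\}$, and the segments $z_{ij}+\{0\}\times[-2\lambda,-\lambda]$.
\end{itemize}
These sets are connected and disjoint. The set $W_+$ meets the boundary of the cell, and each child, exactly in the upper terminal. The set $W_-$ does the same with the lower terminals.

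Iterating gives $M^{2k}$ cells $V=z_V+\lambda^k[-1,1]^2$ of level $k$, for $0\le k\le J$. In each cell of level $k<J$ we place scaled copies of $W_\pm$. In each cell of level $J$, called a \emph{leaf}, we place the two \emph{needles}
\[
z_V\pm\bigl(\{0\}\times[h,\lambda^J]\bigr),
\]
where $h\in[4\delta,\lambda^J/4]$ is chosen below and is the same for all leaves. We close the circuit with the longer arc from $(0,1)$ to $(0,-1)$ of the circle of radius $R$ centered at $z_0:=(-\sqrt{R^2-1},0)$. This arc avoids $(-1,1)^2$.

We call all these sets \emph{wires}. A wire in a cell has the level of that cell and a sign, and the arc has level $0$. Each signed wire is \emph{attached}, at its terminal, to the wire of the same sign in the parent cell, or to the arc if its level is $0$. There is $c_0=c_0(s)>0$ such that
\begin{equation}\label{eq:sep}
\begin{gathered}
\text{distinct wires of levels $k\le k'$ are at distance at least $c_0\lambda^k$,}\\
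\text{unless they are attached or are the two needles of one leaf.}
\end{gathered}
\end{equation}
Indeed, distinct cells of level $k$ are at least $3\lambda^k$ apart. A comb meets a child cell only at a terminal. After rescaling, all the wires inside that child which are not attached to the comb lie in a fixed compact subset of the child avoiding this terminal. Finally, the arc is at distance at least $1/4$ from the cells of level $1$. We also note that the upper half of the arc is at distance at least $1/4$ from $W_-$, and the lower half from $W_+$.

\subsubsection{The density}

Let $\eta:=\min\{c_0,\lambda\}/24$. Give the wires of level $k<J$ the \emph{width} $r=\eta\lambda^k$, and the needles the width $r=\delta$. For a wire of width $r$, mollify the indicator function of its $2r$-neighborhood at scale $r$ and multiply by $r^s$. The resulting function equals $r^s$ within distance $r$ of the wire, vanishes beyond distance $3r$, and has $C^s$ norm at most $C$. We call its support a \emph{tube}.

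Let $\rho_J$ be the sum of these functions. Property \eqref{eq:sep} holds for tubes with $c_0/2$ in place of $c_0$, and the two needle tubes in a leaf are disjoint. So every point lies in at most two tubes, and
\[
\|\rho_J\|_{C^s}\le C,\qquad\int\rho_J\le CR.
\]
We take $B_*$ to be the disc of radius $3R$.

For a leaf $V$, let $N^V_\pm$ be the parts of its two needle tubes within distance $\lambda^J/2$ of $z_V$. We call $Z_V:=N^V_-\times N_+^V$ its \emph{contact}. The quantity
\[
\Gamma(\eps):=M^{2J}\delta^{-4-s}\iint_{Z_V}e^{-\|x-y\|^2/\eps}\rho_J(x)\rho_J(y)\,dx\,dy
\]
does not depend on $V$ and is continuous in $h$. The discs of radius $\delta$ at the two tips give a lower bound. The needle tubes have area at most $CJ\delta^2$ and are at least $2h-6\delta$ apart, which gives an upper bound:
\[
cM^{2J}\delta^se^{-(2h/\delta+2)^2}\le\Gamma(\delta^2)\le CJ^2M^{2J}\delta^se^{-(2h/\delta-6)^2}.
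\]
By \eqref{eq:dimension}, $M^{2J}\delta^s$ grows exponentially in $J$. Thus $\Gamma(\delta^2)>1$ for $h=4\delta$, and $\Gamma(\delta^2)<1$ for $h=J\delta/4$. We choose $h$ so that $\Gamma(\delta^2)=1$. The lower bound then forces $h\ge c\sqrt J\delta$, so $\|x-y\|^2\ge cJ\delta^2$ on every contact. Consequently
\begin{equation}\label{eq:Gamma}
\Gamma(\eps_J)=1,\qquad\Gamma(\eps_J')\le e^{-cT}.
\end{equation}

The next lemma shows that $\Gamma$ is comparable to the total conductance of the contacts.

\begin{lemma}\label{lem:beta}
On a tube of level $k$ we have $\beta\le C\delta\lambda^{ks/2}$. On the part of a needle tube within distance $\frac34\lambda^J$ of $z_V$, we have $\beta\le C\delta^{1+s/2}$. Moreover, for every leaf,
\begin{equation}\label{eq:contact}
c\,\delta^2M^{-2J}\Gamma(\eps)\le\pe(Z_V)\le C\delta^2M^{-2J}\Gamma(\eps).
\end{equation}
\end{lemma}

\begin{proof}
Tile the plane by squares $B$ of diameter $\sqrt\eps$. By \eqref{eq:alpha} and Lemma \ref{lem:tails}(i),
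\[
\beta(x)\le C\sum_Be^{-\dist(x,B)^2/\eps}\mu(B)^{1/2}.
\]
The squares farther than $c\lambda^J=cJ\delta$ from $x$ contribute at most $C(H+R)^{1/2}e^{-cJ^2}\le\delta^{1+s/2}$. Within distance $2c\lambda^J$ of $x$, property \eqref{eq:sep} gives $\rho_J\le C\lambda^{ks}$ in the first case. In the second case it gives $\rho_J\le\delta^s$, because the tubes of the parent cell stay at distance at least $\frac78\lambda^J$ from $z_V$. This proves the two upper bounds on $\beta$.

If $x\in N_\pm^V$, there is a disc of radius $\delta$, within distance $4\delta$ of $x$, on which $\rho_J=\delta^s$ and the second upper bound holds. Integrating $d\alpha=\rho_J\,dy/\beta$ over this disc gives $\beta(x)\ge c\delta^{1+s/2}$. So $\beta(x)\beta(y)$ is comparable to $\delta^{2+s}$ on $Z_V$, which proves \eqref{eq:contact}.
\end{proof}

\subsubsection{The conductance of the loop}

Let $\sigma(x,y)$ equal $1$ if $(x,y)$ belongs to a contact, $-1$ if $(y,x)$ does, and $0$ otherwise. Define
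\[
\mathcal C(\eps):=\frac2\eps\min_u\int(\sigma-\grad u)^2\,d\pe.
\]

\begin{lemma}\label{lem:emf}
We have $\bigl|\En^\eps_\mu(v)^{1/2}-2\pi R^2\,\mathcal C(\eps)^{1/2}\bigr|\le C\sqrt R$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be the polar angle about $z_0$. We take its value in $(0,2\pi)$ on the tube of the arc, in $(-\pi,\pi)$ on the positive tubes, and in $(\pi,3\pi)$ on the negative tubes. These choices agree near the overlaps. Set
\[
u_0(x):=R^2\vartheta(x)+(z_0^\perp+\xi)\cdot x
\]
on $\supp\rho_J$ and $u_0:=0$ on $\supp\nu$, and put $F:=F_v^--\grad u_0-2\pi R^2\sigma$. It suffices to prove that $\int F^2d\pe\le CR\eps$.

Suppose that $x,y\in\supp\rho_J$ and $\|x-y\|\le c\lambda^J$, with $c$ small. By \eqref{eq:sep}, the two points lie in one tube, in attached tubes, or on the two sides of a contact. In each case $\int_{[x,y]}d\vartheta=\vartheta(y)-\vartheta(x)+2\pi\sigma(x,y)$. Since $v$ is affine on $B_*$, $F_v^-(x,y)$ is its line integral along $[x,y]$. Hence $F(x,y)$ is the line integral of
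\[
z\mapsto(z-z_0)^\perp\Bigl(1-\frac{R^2}{\|z-z_0\|^2}\Bigr).
\]
The segment is within distance $3$ of the circle, where this field is bounded by an absolute constant. So $|F(x,y)|\le C\|x-y\|$. By Lemma \ref{lem:tails}(ii) with $\varphi=\ind_{B_*}$, these pairs contribute at most $CR\eps$.

On pairs in $\supp\nu$ we have $F=0$. All other pairs satisfy $\|x-y\|\ge cJ\delta$ and $|F|\le C_{R,H}(1+\|x-y\|)$. By Lemma \ref{lem:tails}(ii) with $\varphi=1$, they contribute at most $C_{R,H}e^{-cJ^2}\le\eps$.
\end{proof}

\begin{lemma}\label{lem:conductance}
We have $\mathcal C(\eps_J')\le Ce^{-cT}$ and $\mathcal C(\eps_J)\ge c/R$.
\end{lemma}

\begin{proof}
The first bound follows by taking $u=0$ and using \eqref{eq:Gamma} and \eqref{eq:contact}. For the second, we follow one loop through each leaf and average over the leaves, as in the method of random paths \cite{lp}. Let $\eps=\delta^2$ and $u\in L^2(\mu)$. Let $\ee$ be the measure $\eps^{-1}(\sigma-\grad u)^2\pe$, and let $E$ be its total mass. We must show that $E\ge c/R$. Note that $\sigma=0$ on $P\times P$ for every tube $P$.

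\medskip\noindent\textbf{Oscillation on a square.}
A \emph{square of a wire} is an axis-parallel square $D$ centered on the wire, with side equal to its width. Write $u_D$ and $\Var_Du$ for the mean and variance of $u$ under normalized Lebesgue measure on $D$. We have the nonlocal Poincar\'e inequality (compare \cite{ponce})
\[
\Var_Du\le C\delta^{-4}\iint_{D\times D}\ind_{\{\|x-y\|\le\delta\}}(\grad u)^2\,dx\,dy.
\]
To see this, divide $D$ into $I^2$ equal squares of side between $\delta/8$ and $\delta/4$. Bound the variances on these squares, and the squared differences of the means $u_i$ on adjacent squares, by Jensen's inequality. Then use the grid inequality $I^{-2}\sum_i(u_i-u_D)^2\le C\sum_{i\sim j}(u_i-u_j)^2$.

Suppose the wire has level $k$. By Lemma \ref{lem:beta}, the density of $\pe$ on the pairs in the integral is at least $c\lambda^{ks}\delta^{-2}$ if $k<J$, and at least $cJ^{-2s}\lambda^{Js}\delta^{-2}$ if $k=J$. In both cases,
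\begin{equation}\label{eq:var}
\Var_Du\le C(1+k)^4\lambda^{-ks}\,\ee(D\times D).
\end{equation}

\noindent\textbf{Going around the loop.}
Fix a leaf $V$, and let $\ee_k(V)$ be the sum of $\ee(P\times P)$ over the two tubes $P$ belonging to the cell of level $k$ that contains $V$. Signed tubes of the same level are disjoint. Hence the average of $\ee_k(V)$ over all leaves is at most $M^{-2k}E$.

Let $D_\pm$ be any squares of the two needles of $V$. Join them by a chain of squares that goes up the positive wires, around the arc, and down the negative wires. Along a wire, consecutive squares can be chosen to share a fixed fraction of their area. This takes at most $CJ$ squares on each needle, at most $C$ on each comb, and at most $CR$ squares with bounded overlap on the arc. At a terminal we pass between concentric squares, whose sides have ratio at most $C$, or at most $J$ if one of them belongs to a needle. For consecutive squares,
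\[
|u_D-u_{D'}|\le\Bigl(\frac{|D|\Var_Du}{|D\cap D'|}\Bigr)^{1/2}+\Bigl(\frac{|D'|\Var_{D'}u}{|D\cap D'|}\Bigr)^{1/2}.
\]
Summing, with \eqref{eq:var} and with Cauchy--Schwarz on the arc, we obtain
\[
|u_{D_+}-u_{D_-}|\le\Omega_V:=C\sqrt{RE}+C\sum_{k=0}^J(1+k)^3\lambda^{-ks/2}\,\ee_k(V)^{1/2}.
\]
By \eqref{eq:dimension}, the average of $\Omega_V$ over the leaves is at most
\begin{equation}\label{eq:Omega}
C\sqrt{RE}+C\sqrt E\sum_{k\ge0}(1+k)^3(M^2\lambda^s)^{-k/2}\le C\sqrt{RE}.
\end{equation}

\noindent\textbf{Crossing the gap.}
For $x\in N_\pm^V$, let $D(x)$ be the square centered at the nearest point of the corresponding needle. By Lemma \ref{lem:beta}, the transition density $e^{-\|x-y\|^2/\eps}\rho_J(y)/(\beta(x)\beta(y))$ is at least $c\delta^{-2}$ for $y\in D(x)$. Jensen's inequality gives
\[
\int_{N_-^V\cup N_+^V}|u(x)-u_{D(x)}|^2\,d\mu(x)\le C\delta^2\,\ee_J(V).
\]
On $Z_V$ we have $\sigma=1$, so
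\[
1\le|\sigma-\grad u|+|u(x)-u_{D(x)}|+|u(y)-u_{D(y)}|+\Omega_V.
\]
Average this inequality over $Z_V$ with respect to $\pe$. The marginals of $\pe|_{Z_V}$ are at most $\mu$, and $\pe(Z_V)\ge c\delta^2M^{-2J}$ by \eqref{eq:Gamma} and \eqref{eq:contact}. By Cauchy--Schwarz,
\[
1\le CM^J\bigl(\ee(Z_V)+\ee_J(V)\bigr)^{1/2}+\Omega_V.
\]
Averaging over the $M^{2J}$ leaves and using \eqref{eq:Omega} gives $1\le C\sqrt{RE}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:switch}]
Lemmas \ref{lem:emf} and \ref{lem:conductance} give
\[
\En_\mu^{\eps_J}(v)^{1/2}\ge cR^{3/2}-C\sqrt R,\qquad
\En_\mu^{\eps_J'}(v)^{1/2}\le CR^2e^{-cT}+C\sqrt R.
\]
Choose first $R$ and then $T$ large enough, depending only on $s$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:density}}\label{sec:glue}

Enlarging $\omega$ if necessary, we may assume that $\omega(\eps)\log(1/\eps)\to\infty$. Fix closed discs $B_1,B_2,\ldots\subset\X$ shrinking to a point, each at distance at least its own radius from all the others.

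For each $l\ge1$, apply Proposition \ref{prop:switch} with $s_l:=2-1/(l+1)$. The objects it provides depend on $l$, which we omit from the notation. Write $B_l=z_l+r_lB_*$ and set
\[
\varrho_l(x):=m_l\,\rho_{J_l}\Bigl(\frac{x-z_l}{r_l}\Bigr),\qquad\Delta_l:=m_lr_l^4,\qquad\mu:=\sum_l\varrho_l\,dx.
\]
The numbers $m_l>0$ and $J_l$ will be chosen inductively, so that $\mu$ has mass at most $1$. Let $v:=x^\perp$ and $b(\eps):=g^\eps_\mu(v,v)$. Subscripts such as $l$, $<l$ and $\ge l$ on $\mu$ and $v$ denote restriction to the corresponding discs, and $|\cdot|$ denotes total mass.

\medskip\noindent\textbf{Decoupling the earlier switches.}
Suppose that $\varrho_1,\dots,\varrho_{l-1}$ are fixed. We claim that, as $\eps\to0$,
\begin{equation}\label{eq:decouple}
b(\eps)=g^0_{\mu_{<l}}(v,v)+g^\eps_\mu(v_{\ge l},v_{\ge l})+o(1),
\end{equation}
uniformly in the choice of $\varrho_l,\varrho_{l+1},\dots$.

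Let $\bar v:=P_{\mu_{<l}}v$, extended by zero to the later discs. Since $\dive(\bar v\mu)=\dive(v_{<l}\mu)$, we may replace $v$ by $\bar v+v_{\ge l}$ in $b(\eps)$. The measure $\mu_{<l}$ has a smooth density. By Lemma \ref{lem:approx}, $\bar v$ is therefore a limit of smooth gradients $\nabla\varphi$ in $L^q(\mu_{<l})$ for some $q>2$. After multiplication by a fixed cutoff, each $\varphi$ vanishes near the later discs.

By Corollary \ref{cor:basic}(a), replacing $\bar v$ by $\nabla\varphi$ makes an arbitrarily small error, uniformly in $\eps$ and in the later choices. For fixed $\varphi$, Corollary \ref{cor:basic}(b) gives
\[
g^\eps_\mu(\nabla\varphi,\nabla\varphi)=\|\nabla\varphi\|^2_{L^2(\mu_{<l})}+O(\sqrt\eps),\qquad g^\eps_\mu(\nabla\varphi,v_{\ge l})=O(\sqrt\eps),
\]
again uniformly. This proves \eqref{eq:decouple}.

Now apply Corollary \ref{cor:basic}(a) with $q=4$ to $v_{>l}$, and Corollary \ref{cor:basic}(c) to $v_l$. We get
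\begin{equation}\label{eq:b}
b(\eps)=g^0_{\mu_{<l}}(v,v)+\|v_l\|^2_{L^2(\mu)}-\En_\mu^\eps(v_l)+o(1)+O\bigl(|\mu_{>l}|^{1/4}\bigr),
\end{equation}
where $o(1)$ is uniform as before and the last constant is absolute.

\medskip\noindent\textbf{Choosing the parameters.}
At step $l$, first choose $m_l$ so small that, whatever the value of $J_l$,
\[
\|\varrho_l\|_{C^{s_l}}\le2^{-l},\qquad|\mu_l|\le2^{-l}\min\bigl\{1,(c_1\Delta_1)^4,\dots,(c_1\Delta_{l-1})^4\bigr\}.
\]
Here $c_1$ is a small absolute constant. These conditions make the last error in \eqref{eq:b} at most $\Delta_l/8$ for every $l$. They also ensure that $\sum_l\varrho_l$ belongs to $C^s$ for all $s<2$. This sum is smooth away from the limit point of the discs.

Change variables by $x=z_l+r_lx'$ and divide the measure by $m_lr_l^2$. This puts us in the setting of Proposition \ref{prop:switch}, with $\xi=z_l^\perp/r_l$ and with a bound $H$ that is independent of $J_l$ and of all later choices. For large $J_l$ it follows that
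\[
\En_\mu^{\eps_1}(v_l)-\En_\mu^{\eps_2}(v_l)\ge\Delta_l,\qquad\text{where }\eps_1:=r_l^2\eps_{J_l},\quad\eps_2:=r_l^2\eps'_{J_l}.
\]
By \eqref{eq:b}, $|b(\eps_1)-b(\eps_2)|\ge\Delta_l/2$ when $J_l$ is large. Normalizing $\mu$ to a probability measure can only increase this difference.

Apply Lemma \ref{lem:jump} to the normalized measure with $\ell=T/J_l$. On the interval $I_l:=[\eps_1/2,2\eps_1]$ we have $\log(1/\eps)\le C_lJ_l$. Hence there is $c_l>0$, independent of $J_l$ and of the later choices, such that each of the inequalities
\[
|\partial_t^ng^\eps_{22}(0)|\ge c_l\log^n(1/\eps)\quad(1\le n\le l),\qquad
\pm\kappa^\eps(0)\ge c_l\log^2(1/\eps),\qquad|b(\eps)-b(0)|\ge c_l
\]
holds for some $\eps\in I_l$. The last one holds at $\eps_1$ or at $\eps_2$. Finally, take $J_l$ so large that $I_l\subset(0,1/l)$ and $\omega\le c_l/l$ on $I_l$. Since $\partial_t^ng^0_{22}(0)$ does not depend on $\eps$, this proves (ii) and (iii).

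\medskip\noindent\textbf{Convergence of the metric.}
The supports of $\mu_{<l}$ and $\mu_{\ge l}$ are at positive distance, so $b(0)=g^0_{\mu_{<l}}(v,v)+g^0_{\mu_{\ge l}}(v,v)$. By \eqref{eq:decouple} and Corollary \ref{cor:basic}(a),
\[
\limsup_{\eps\to0}|b(\eps)-b(0)|\le C|\mu_{\ge l}|^{1/2}
\]
for every $l$. Thus $b(\eps)\to b(0)$. Corollary \ref{cor:basic}(b) gives $a(\eps)\to a(0)$, and (i) follows from \eqref{eq:warped}. \qed

\begin{remark}
By \eqref{eq:warped}, the curvature in this example is unbounded above and below as $\eps\to0$ at every point of $U$. The example also extends to every $d\ge3$. Take the product of $\mu$ with a smooth compactly supported density on $\R^{d-2}$, and let \eqref{eq:sim} act on the first two coordinates. The costs $\mathrm{OT}_\eps$ and $W_2^2$ are additive over products, so $g^\eps$ and $g^0$ are unchanged, and the density is still $C^s$ for all $s<2$. Together with Theorem \ref{thm:conv}, this shows that $2$ is the critical H\"older exponent for the convergence of the curvature in every dimension $d\ge2$.
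\end{remark}

\end{document}
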